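# A Short Convergence Proof for an Infeasible Interior Proximal Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burachik, Lopes and Da Silva introduced an inexact interior proximal method for maximal monotone variational inequalities over a polyhedron $\{x \mid Ax\le b\}$ whose interior may be empty. We give a short proof of their convergence theorem, based on a single inequality. As in their work, the problem is solvable, $A$ is injective, a relative interior condition holds, and the proximal parameters $\lambda_k$ are bounded away from zero. We also assume $\sum_k\lambda_k\|\delta^k\|<\infty$, where $\delta^k$ is the perturbation of the constraints. Their proof uses this condition, although their statement omits it. A three-dimensional affine example shows that the theorem is false without it.

**Key words.** maximal monotone operator, variational inequality, interior proximal method, relative error, quasi-Fejér convergence.

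**AMS subject classifications.** 47H05, 65K15, 90C33.

## 1 Introduction

Let $T:\mathbb R^n\rightrightarrows\mathbb R^n$ be maximal monotone, and let

$$C:=\{x\in\mathbb R^n\mid Ax\le b\},\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m.$$

The *variational inequality problem* $VIP(T,C)$ asks for $\bar x\in C$ and $\bar u\in T(\bar x)$ such that

$$\langle \bar u,x-\bar x\rangle\ge0\quad\text{for all }x\in C.\tag{1.1}$$

Interior proximal methods treat the constraints through a barrier in the regularization term. The kernels used here are those of Auslender, Teboulle and Ben-Tiba [1, 2]; see [4, 13] for larger families. To allow $C$ to have empty interior, Yamashita, Kanzow, Morimoto and Fukushima [15] replaced it, in the setting of convex minimization, by the sets

$$C^k:=\{x\in\mathbb R^n\mid Ax\le b+\delta^k\},\qquad \delta^k>0,\quad \sum_k\|\delta^k\|<\infty.$$

Burachik, Lopes and Da Silva [6, 7] carried this idea over to $VIP(T,C)$, with a relative error test of the type developed in [8, 14]. Their main result [6, Theorem 3.7] asserts that the iterates converge to a solution. Our numbered citations and comparisons refer to the preprint [6]; we have not checked them against the journal version [7].

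The proof in [6] uses two estimates for the kernel and Hoffman's error bound to obtain a recursion whose error term contains the step length. It then shows by contradiction that the steps are bounded, and applies a lemma on real sequences. We shorten this argument in three ways.

- We test the $k$-th subproblem with the slack that a feasible point has in $C^k$, rather than in $C$. One kernel estimate then suffices, and we prove it in a few lines.
- We absorb the step length in the error term by completing a square. The recursion then telescopes, and the boundedness argument [6, Corollary 3.5] is not needed.
- We bound the effect of infeasibility by one Lagrange multiplier at a solution. This replaces Hoffman's bound and the projections onto $C$.

The other ingredients are known. Our kernel estimate is a rearrangement of [1, Lemma 3.4]. The error test and the maximality of $T+N_C$ are used as in [6], and the overall scheme is the standard quasi-Fejér one [9]. The convergence proof quotes only Farkas' lemma and Rockafellar's sum theorem.

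The statement in [6] needs one correction. It bounds the proximal parameters $\lambda_k$ only from below, but the proofs of Corollaries 3.5 and 3.6(i) there use $\sum_k\lambda_k\|\delta^k\|<\infty$. We make this assumption explicit; it holds automatically when $\{\lambda_k\}$ is bounded. Proposition 3.6 shows that it cannot be dropped, or replaced by a weaker bound on the size of $\delta^k$. We place no other additional restriction on the operator, the kernel or the errors.

Section 2 fixes the notation and proves the kernel estimate. Section 3 describes the algorithm. Convergence is proved in Section 3.1, and the example is given in Section 3.2.

## 2 Basic definitions and properties

Inequalities between vectors are componentwise, and $\operatorname{ri}$ denotes the relative interior. The normal cone to $C$ is $N_C(x):=\{w\mid\langle w,x'-x\rangle\le0\ \ \forall x'\in C\}$ for $x\in C$, and is empty for $x\notin C$. Thus $\bar x$ solves (1.1) if and only if $0\in(T+N_C)(\bar x)$. When $C\ne\emptyset$, the operator $N_C$ is maximal monotone. For $\varepsilon\ge0$, the enlargement of $T$ introduced in [5] is

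$$T^\varepsilon(\tilde x):=\{\tilde u\mid\langle\tilde u-u,\tilde x-x\rangle\ge-\varepsilon\quad\forall x\in\mathbb R^n,\ u\in T(x)\}.\tag{2.1}$$

We use the following two classical results.

**Proposition 2.1** (Rockafellar [11]). *If $T_1,T_2$ are maximal monotone on $\mathbb R^n$ and $\operatorname{ri}\operatorname{Dom}T_1\cap\operatorname{ri}\operatorname{Dom}T_2\ne\emptyset$, then $T_1+T_2$ is maximal monotone.*

**Proposition 2.2** (Farkas' lemma; see [12, Theorem 6.46]). *For $x\in C$,*

$$N_C(x)=\{A^Tq\mid q\ge0,\ \langle q,b-Ax\rangle=0\}.$$

The regularizations are those of [6]. Let $h$ be closed, proper and strictly convex, and twice continuously differentiable on $\operatorname{int}\operatorname{dom}h=(0,\infty)$. Assume that $h(1)=h'(1)=0$, that $\rho:=h''(1)>0$, that $h'(t)\to-\infty$ as $t\downarrow0$, and that

$$\rho\,(1-1/t)\le h'(t)\le\rho\,(t-1)\qquad(t>0).\tag{2.2}$$

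An example is $h(t)=t-\log t-1$. Fix $\mu,\nu$ with $\nu>\mu\rho>0$, and put

$$\varphi(t):=\mu h(t)+\frac\nu2(t-1)^2,\qquad\theta:=\nu+\mu\rho,\qquad\tau:=\nu-\mu\rho.$$

For $w,z>0$ in $\mathbb R^m$, the associated distance and its gradient in the first variable are

$$d_\varphi(w,z):=\sum_{i=1}^m z_i^2\,\varphi(w_i/z_i),\qquad[\nabla_1d_\varphi(w,z)]_i=z_i\,\varphi'(w_i/z_i).$$

The next proof writes this gradient as $\theta(w-z)$ minus a nonnegative vector that is nearly complementary to $w$.

**Lemma 2.3.** *For $w,z>0$ and $v\ge0$,*

$$\langle\nabla_1d_\varphi(w,z),v-w\rangle\le\theta\langle w-z,v-w\rangle+\mu\rho\|w-z\|^2.$$

**Proof.** Let $p:=\theta(w-z)-\nabla_1d_\varphi(w,z)$. With $t=w_i/z_i$ we have $p_i=\mu z_i\,[\rho(t-1)-h'(t)]$, so (2.2) gives

$$0\le p_i\le\mu\rho\,z_i\frac{(t-1)^2}{t}=\mu\rho\,\frac{(w_i-z_i)^2}{w_i}.\tag{2.3}$$

Hence $\langle p,w-v\rangle\le\langle p,w\rangle\le\mu\rho\|w-z\|^2$, which is the assertion. ∎

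## 3 The algorithm

We recall the method of [6], written in terms of the slack variables by means of [6, (3.2)]. Given $\lambda_k>0$, $\delta^k>0$ and the previous slack $y^{k-1}>0$, the exact subproblem is to find $(x,y,u)$ with

$$u\in T(x),\qquad\lambda_ku=A^T\nabla_1d_\varphi(y,y^{k-1}),\qquad y=b+\delta^k-Ax>0.\tag{3.1}$$

The assumptions on the data are:

$(H_1)$ $\operatorname{ri}C\cap\operatorname{ri}\operatorname{Dom}T\ne\emptyset$;

$(H_2)$ $\operatorname{rank}A=n$.

The next result is [6, Proposition 3.1]. It shows that the method can be run, and is not used in the convergence estimates.

**Proposition 3.1.** *Under $(H_1)$ and $(H_2)$, system (3.1) has a solution, and the pair $(x,y)$ is unique.*

**Proof.** The function $F(x):=d_\varphi(b+\delta^k-Ax,y^{k-1})$, with $\varphi=+\infty$ outside $\operatorname{dom}h$, is closed and proper. It is strongly convex by $(H_2)$. The open set $U:=\{x\mid Ax<b+\delta^k\}$ contains $C$, so it meets $\operatorname{ri}\operatorname{Dom}T$. By the chain rule [10, Theorem 23.9] and $h'(0^+)=-\infty$, we have $\operatorname{Dom}\partial F=U$, and on $U$

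$$\nabla F(x)=-A^T\nabla_1d_\varphi(b+\delta^k-Ax,y^{k-1}).$$

Thus (3.1) says that $0\in(\lambda_kT+\partial F)(x)$. This operator is strongly monotone, and maximal by Proposition 2.1. Such an operator has exactly one zero [3, Chapter 23]. ∎

**Definition 3.2.** Let $\sigma\in[0,1)$ and $\gamma>0$. A quadruple $(\tilde x,\tilde y,\tilde u,\varepsilon)$ with $\varepsilon\ge0$ is an *approximate solution* of (3.1) if

$$\tilde u\in T^\varepsilon(\tilde x),\qquad\tilde y=b+\delta^k-A\tilde x>0,\tag{3.2}$$

and the pair $(x,y)$ determined by

$$\lambda_k\tilde u=A^T\nabla_1d_\varphi(y,y^{k-1}),\qquad y=b+\delta^k-Ax>0\tag{3.3}$$

satisfies

$$\lambda_k\big(\varepsilon+\langle\tilde u,\tilde x-x\rangle\big)\le\frac{\sigma\tau}2\|y-y^{k-1}\|^2,\tag{3.4}$$

$$\|\tilde y-y\|\le\gamma\|y-y^{k-1}\|.\tag{3.5}$$

System (3.3) has a unique solution, by Proposition 3.1 applied to the constant operator $\tilde u$. An exact solution of (3.1) is an approximate one, with $\varepsilon=0$ and $(\tilde x,\tilde y)=(x,y)$.

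**Extragradient Algorithm (EA) [6].**

**Initialization.** Choose $\bar\lambda>0$, $\sigma\in[0,1)$, $\gamma>0$, $x^0\in\mathbb R^n$ and $y^0>0$ with $\delta^0:=y^0-b+Ax^0>0$.

**Iteration.** For $k=1,2,\dots$:

**Step 1.** Choose $\lambda_k\ge\bar\lambda$ and $0<\delta^k<\delta^{k-1}$, in such a way that $\sum_k\|\delta^k\|<\infty$. Find an approximate solution $(\tilde x^k,\tilde y^k,\tilde u^k,\varepsilon_k)$ of (3.1).

**Step 2.** Let $(x^k,y^k)$ be the solution of (3.3) with $\tilde u=\tilde u^k$.

### 3.1 Convergence analysis

Consider any sequences generated by EA. The remaining assumptions are:

$(H_3)$ the solution set $S$ of $VIP(T,C)$ is nonempty;

$(H_4)$ $\sum_k\lambda_k\|\delta^k\|<\infty$.

We write

$$\Delta^k:=y^k-y^{k-1},\qquad g^k:=\nabla_1d_\varphi(y^k,y^{k-1}),\qquad c:=\frac{(1-\sigma)\tau}{2\theta}>0.$$

**Proposition 3.3.** *Let $x\in C$, $u\in T(x)$ and $y:=b-Ax$. For every $k\ge1$,*

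$$\frac{2\lambda_k}\theta\langle u,\tilde x^k-x\rangle\le2\langle\Delta^k,\,y+\delta^k-y^k\rangle+(1-2c)\|\Delta^k\|^2.\tag{3.6}$$

**Proof.** Note that $A(x^k-x)=y+\delta^k-y^k$. We apply (2.1), then (3.3) and (3.4), and then Lemma 2.3 with $v=y+\delta^k\ge0$:

$$\begin{aligned}
\lambda_k\langle u,\tilde x^k-x\rangle
&\le\lambda_k\langle\tilde u^k,x^k-x\rangle+\lambda_k\big(\varepsilon_k+\langle\tilde u^k,\tilde x^k-x^k\rangle\big)\\
&\le\langle g^k,\,y+\delta^k-y^k\rangle+\tfrac{\sigma\tau}2\|\Delta^k\|^2\\
&\le\theta\langle\Delta^k,\,y+\delta^k-y^k\rangle+\big(\mu\rho+\tfrac{\sigma\tau}2\big)\|\Delta^k\|^2.
\end{aligned}$$

Since $2\mu\rho+\sigma\tau=\theta(1-2c)$, this is (3.6). ∎

**Corollary 3.4.** *Assume $(H_3)$ and $(H_4)$. Let $\bar x\in S$ and $\bar y:=b-A\bar x$. Then $\{\|y^k-\bar y\|\}$ converges and $\Delta^k\to0$.*

**Proof.** By Proposition 2.2 there is $q\ge0$ with $\bar u:=-A^Tq\in T(\bar x)$ and $\langle q,b-A\bar x\rangle=0$. By (3.2),

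$$\langle\bar u,\tilde x^k-\bar x\rangle=\langle q,b-A\tilde x^k\rangle\ge-\langle q,\delta^k\rangle.$$

Insert this in (3.6) with $(x,u)=(\bar x,\bar u)$, and use

$$2\langle\Delta^k,\bar y-y^k\rangle+\|\Delta^k\|^2=\|y^{k-1}-\bar y\|^2-\|y^k-\bar y\|^2,\qquad2\langle\Delta^k,\delta^k\rangle\le c\|\Delta^k\|^2+\frac{\|\delta^k\|^2}c.$$

The result is

$$\|y^k-\bar y\|^2+c\|\Delta^k\|^2\le\|y^{k-1}-\bar y\|^2+\beta_k,\qquad\beta_k:=\frac{\|\delta^k\|^2}c+\frac{2\lambda_k}\theta\langle q,\delta^k\rangle.$$

The numbers $\beta_k\ge0$ are summable, by $(H_4)$ and the summability of $\|\delta^k\|$. So $E_k:=\|y^k-\bar y\|^2+\sum_{j>k}\beta_j$ is finite and satisfies $0\le E_k\le E_{k-1}-c\|\Delta^k\|^2$. Hence $\{E_k\}$ converges, and both claims follow. ∎

**Theorem 3.5.** *Under $(H_1)$–$(H_4)$, every sequence $\{x^k\}$ generated by EA converges to a solution of $VIP(T,C)$. In particular, this is true under $(H_1)$–$(H_3)$ when $\{\lambda_k\}$ is bounded.*

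**Proof.** By Corollary 3.4, $\{y^k\}$ is bounded and $\Delta^k\to0$. We have $Ax^k=b+\delta^k-y^k$, and (3.5) gives $\|A(\tilde x^k-x^k)\|\le\gamma\|\Delta^k\|$. Since $A$ is injective, there is a subsequence along which $x^k$ and $\tilde x^k$ tend to a common limit $x^*$. Along it, $y^k\to y^*:=b-Ax^*$.

Fix $x\in C$ and $u\in T(x)$. The right side of (3.6) tends to zero and $\lambda_k\ge\bar\lambda$, so $\langle u,x^*-x\rangle\le0$. Moreover $x^*\in C$, because $y^*\ge0$. Therefore

$$\langle u+w,x-x^*\rangle\ge0\qquad\text{for all }x\in C,\ u\in T(x),\ w\in N_C(x).$$

By $(H_1)$ and Proposition 2.1, $T+N_C$ is maximal monotone. Hence $0\in(T+N_C)(x^*)$, that is, $x^*\in S$.

Corollary 3.4 with $\bar x=x^*$ now shows that $\|y^k-y^*\|$ converges, and the subsequence shows that its limit is zero. Thus $Ax^k\to Ax^*$, and $x^k\to x^*$ by $(H_2)$. ∎

### 3.2 Necessity of the summability assumption

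The convergence proof is now complete. To see that $(H_4)$ is needed, take $m=n=3$, $A=-I$ and $b=0$, so that $C=\mathbb R^3_+$, and let

$$T(x):=(x_2-x_3,\ 3-x_1,\ x_1).\tag{3.7}$$

This map is affine with skew-symmetric linear part, so it is maximal monotone. Assumptions $(H_1)$ and $(H_2)$ hold. So does $(H_3)$, since $T(0)\ge0$ gives $0\in S$.

**Proposition 3.6.** *Fix any kernel $\varphi$ as in Section 2. Let $\lambda_k\ge\bar\lambda>0$, and let $\{d_k\}_{k\ge0}$ be positive, strictly decreasing and summable, with $\sum_k\lambda_kd_k=\infty$. For problem (3.7) there is a run of EA with these $\lambda_k$, with exact steps, and with $\|\delta^k\|\le d_k$ for $k\ge1$, such that $\{x^k\}$ does not converge.*

**Proof.** Start from $x^0=0$ and $y^0=\delta^0=d_0(1,1,1)$. Take exact steps, which exist by Proposition 3.1, and group them into consecutive phases $j=1,2,\dots$ as follows.

- In an odd phase $j$, use $\delta^k=4^{-j}d_k(1,2,1)$, and end the phase after its first step with $x_1^k>2$.
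- In an even phase $j$, use $\delta^k=4^{-j}d_k(1,1,2)$, and end the phase after its first step with $x_1^k<1$.

Then $0<\delta^k<\delta^{k-1}$ and $\|\delta^k\|\le d_k$ for $k\ge1$, so this is a run of EA. It suffices to show that every phase ends.

Here $y^k=x^k+\delta^k$ and $\lambda_kT(x^k)=-g^k$. By (2.3), $g^k\le\theta\Delta^k$. Lemma 2.3 in a single coordinate with $v=0$, together with $\mu\rho\le\theta/2$, gives

$$-y_i^kg_i^k\le\frac\theta2\big[(y_i^{k-1})^2-(y_i^k)^2\big].$$

Summing over $k$, we obtain

$$\sup_N\ \sum_{k=1}^N\lambda_k\,y_i^k\,T_i(x^k)<\infty\qquad(i=1,2,3).\tag{3.8}$$

Suppose that an odd phase $j$ never ends. For large $k$ we then have $x_1^k\le2$, so $T_2(x^k)\ge1$, and (3.8) gives $\sum_k\lambda_ky_2^k<\infty$. Also, for large $k$,

$$\theta\Delta_1^k\ge g_1^k=\lambda_k(x_3^k-x_2^k)\ge4^{-j}\lambda_kd_k-\lambda_ky_2^k.$$

Summation yields $y_1^k\to\infty$, which contradicts $x_1^k\le2$.

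Suppose that an even phase $j$ never ends. For large $k$ we then have $x_1^k\ge1$ and $1\le y_1^k\le2x_1^k$. By (3.8) with $i=3$, the series $\sum_k\lambda_kx_1^ky_3^k$ converges. Also, for large $k$,

$$\lambda_ky_1^kT_1(x^k)=\lambda_ky_1^k\big(4^{-j}d_k+y_2^k-y_3^k\big)\ge4^{-j}\lambda_kd_k-2\lambda_kx_1^ky_3^k.$$

This contradicts (3.8) with $i=1$. ∎

For instance, $\lambda_k=k$ and $d_k=(k+1)^{-2}$ give a nonconvergent run that satisfies all the printed hypotheses of [6, Theorem 3.7], and even has $\lambda_k\|\delta^k\|\to0$.

More generally, fix $\lambda_k\ge\bar\lambda$ and a positive, strictly decreasing, summable sequence $\{d_k\}$. By Theorem 3.5 and Proposition 3.6, all runs of EA with $\|\delta^k\|\le d_k$ for $k\ge1$ converge, on all problems satisfying $(H_1)$–$(H_3)$, if and only if $\sum_k\lambda_kd_k<\infty$.

## References

[1] Auslender, A., Teboulle, M. and Ben-Tiba, S., *A logarithmic-quadratic proximal method for variational inequalities*, Computational Optimization and Applications, **12** (1999), pp. 31–40.

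[2] Auslender, A., Teboulle, M. and Ben-Tiba, S., *Interior proximal and multiplier methods based on second order homogeneous kernels*, Mathematics of Operations Research, **24** (1999), pp. 645–668.

[3] Bauschke, H. H. and Combettes, P. L., *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York, 2011.

[4] Burachik, R. S. and Dutta, J., *Inexact proximal point methods for variational inequality problems*, SIAM Journal on Optimization, **20** (2010), pp. 2653–2678.

[5] Burachik, R. S., Iusem, A. N. and Svaiter, B. F., *Enlargement of monotone operators with applications to variational inequalities*, Set-Valued Analysis, **5** (1997), pp. 159–180.

[6] Burachik, R. S., Lopes, J. O. and Da Silva, G. J. P., *An infeasible interior proximal method for the variational inequality problem*, preprint, April 25, 2006.

[7] Burachik, R. S., Lopes, J. O. and Da Silva, G. J. P., *An inexact interior point proximal method for the variational inequality problem*, Computational and Applied Mathematics, **28** (2009), pp. 15–36.

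[8] Burachik, R. S. and Svaiter, B. F., *A relative error tolerance for a family of generalized proximal point methods*, Mathematics of Operations Research, **26** (2001), pp. 816–831.

[9] Combettes, P. L., *Quasi-Fejérian analysis of some optimization algorithms*, in Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Butnariu, D., Censor, Y. and Reich, S. (editors), Elsevier, 2001, pp. 115–152.

[10] Rockafellar, R. T., *Convex Analysis*, Princeton University Press, Princeton, 1970.

[11] Rockafellar, R. T., *On the maximality of sums of nonlinear monotone operators*, Transactions of the American Mathematical Society, **149** (1970), pp. 75–88.

[12] Rockafellar, R. T. and Wets, R. J.-B., *Variational Analysis*, Springer, Berlin, 1998.

[13] Silva, P. J. S. and Eckstein, J., *Double-regularization proximal methods, with complementarity applications*, Computational Optimization and Applications, **33** (2006), pp. 115–156.

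[14] Solodov, M. V. and Svaiter, B. F., *An inexact hybrid generalized proximal point algorithm and some new results on the theory of Bregman functions*, Mathematics of Operations Research, **25** (2000), pp. 214–230.

[15] Yamashita, N., Kanzow, C., Morimoto, T. and Fukushima, M., *An infeasible interior proximal method for convex programming problems with linear constraints*, Journal of Nonlinear and Convex Analysis, **2** (2001), pp. 139–156.
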